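# Regression Depth Characterizes the Joint Distribution Within Regular Regression Models with Analytic Errors

Claude

*Autonomous unpublished manuscript*

The regression depth function of a data set is known to determine the empirical distribution. We prove a population version in every dimension. Two distributions with the same regression depth are equal, provided that each has a density which is continuous and positive over an open convex design region and analytic in the response, with a uniform bound that ensures a finite mean. The distribution of the regressors is not assumed known, and no linearity or symmetry is required. This covers heteroscedastic nonparametric regression with normal or logistic errors, under continuity and boundedness conditions. The proof combines a maximum principle for the expected logarithm of the absolute residual with a focusing argument in dual space.

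*AMS subject classifications:* 62H05, 62G08, 31A05.

*Key words and phrases:* characterization problem, logarithmic potential, maximum principle, regression depth.

## 1. INTRODUCTION

Let $P$ be the distribution of a random point $(X_1,\dots,X_{p-1},Y)$ in $\mathbb R^p$, where $p\ge 2$. We write $\mathbf X=(X_1,\dots,X_{p-1},1)'$. Likewise $\mathbf x$ always has last coordinate 1, and $d\mathbf x$ is Lebesgue measure in the other coordinates. For a fit $\theta\in\mathbb R^p$ and a direction $u\in\mathbb R^p\setminus\{0\}$, put

$$R_P(\theta,u)=P\{(Y-\mathbf X'\theta)\,\mathbf X'u\ge 0\}.\tag{1.1}$$

In dual space an observation $(\mathbf x,y)$ becomes the hyperplane $\{\theta;\ \mathbf x'\theta=y\}$. Then (1.1) is the probability that this hyperplane meets the halfline from $\theta$ in direction $u$, possibly at infinity. The *regression depth* of Rousseeuw and Hubert (1999) is

$$rdepth(\theta;P)=\inf_{u\ne 0}R_P(\theta,u).\tag{1.2}$$

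For this population form, see Van Aelst and Rousseeuw (2000) and Zuo (2021).

Struyf and Rousseeuw (1999) showed that (1.2) determines $P$ among empirical distributions, by locating the dual hyperplanes at the jumps of the depth. For inference one needs to know whether depth also separates the populations from which the data are drawn. When $P$ has a density there are no jumps. Moreover, the minimizing direction in (1.2) depends on the unknown $P$, so that we are given probabilities without being told of which sets.

Some condition is necessary. If $Y=0$ and the regressors have a density, then the depth is 1 at $\theta=0$, and the choice $u=\theta$ shows that it is 0 elsewhere. The distribution of the regressors, which we call the *design*, is then completely invisible.

We say that $P$ belongs to the class $\mathscr A_p$ if it has a density $f=f_P$ with the following two properties.

**(A1)** There is an open convex set $\Omega=\Omega_P$ in $\mathbf x$-space, bounded or not, such that $f$ is continuous and positive on $\Omega\times\mathbb R$ and zero elsewhere.

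**(A2)** There are $C<\infty$ and $0<\delta<1$ such that for each $\mathbf x\in\Omega$ the function $f(\mathbf x,\cdot)$ extends holomorphically to the strip $|\operatorname{Im}y|<\delta|\mathbf x|$, where it satisfies

$$|f(\mathbf x,y)|\le C\,|\mathbf x|^{1-p}\,(|\mathbf x|+|y|)^{-2-\delta}.$$

For bounded $\Omega$, condition (A2) simply asks that $|f|\le C(1+|y|)^{-2-\delta}$ on a fixed strip. No differentiability in $\mathbf x$ is required. The main example is the model

$$Y=m(\mathbf X)+\sigma(\mathbf X)\,\mathcal E,\tag{1.3}$$

where the design density is positive, bounded and continuous on a bounded open convex set, and $m$, $\sigma$ and $1/\sigma$ are bounded and continuous. The error $\mathcal E$ is independent of $\mathbf X$. It may be normal, logistic, Gumbel, Student with more than one degree of freedom, or a finite mixture of these. With normal errors we may also take a nonsingular normal design and any continuous $m$ of polynomial growth. Finite mixtures of nonsingular $p$-variate normal distributions belong to $\mathscr A_p$ as well.

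**THEOREM 1.** *Let $p\ge2$ and $P,Q\in\mathscr A_p$. If $rdepth(\theta;P)=rdepth(\theta;Q)$ for all $\theta\in\mathbb R^p$, then $P=Q$.*

Thus, within $\mathscr A_p$, the depth determines the design together with all conditional distributions of the response. The events in (1.1) form a Vapnik–Chervonenkis class, so empirical regression depth converges uniformly. Theorem 1 therefore has the following consequence for two-sample testing.

**COROLLARY 1.** *Let $\hat P_n$ and $\hat Q_n$ be the empirical distributions of i.i.d. samples from $P,Q\in\mathscr A_p$. Then $\sup_\theta|rdepth(\theta;\hat P_n)-rdepth(\theta;\hat Q_n)|$ converges almost surely to a constant, which is zero iff $P=Q$.*

Note that both distributions must belong to $\mathscr A_p$. We do not decide whether regression depth separates all absolutely continuous distributions, and our proof does not give a reconstruction algorithm.

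Later work on the questions of Struyf and Rousseeuw (1999) has concentrated on halfspace depth. Positive results for finitely atomic measures are due to Koshevoy (2002) and Laketa and Nagy (2021), and under smoothness conditions to Hassairi and Regaieg (2008) and Kong and Zuo (2010). Nagy (2021) showed that halfspace depth does not characterize all distributions. For regression depth, Rousseeuw and Struyf (2004) characterized regression symmetry through the maximal depth. We know of no published result that recovers a continuous distribution from its regression depth.

Several of our tools come from elsewhere. Regression depth was treated as a crossing distance by Amenta et al. (2000), and measuring a segment by the mass of the hyperplanes that meet it is Busemann's construction (see Papadopoulos 2013). Lemmas 3 and 6 adapt standard arguments on minimizing curves (Cannarsa and Sinestrari 2004). Fractional Laplacians along lines, and the propagation of minima by them, were studied by Birindelli, Galise and Topp (2020) and Birindelli, Galise and Ishii (2022). The first of these papers shows that a minimum need not propagate to the whole space. This is the main obstacle that we have to overcome.

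Section 2 studies the halflines that attain (1.2). In Section 3 we show that two different members of $\mathscr A_p$ with the same depth would share such a halfline. Section 4 derives a contradiction from the behavior of the neighboring halflines. Throughout, $e=(0,\dots,0,1)'\in\mathbb R^p$, and $c$ and $C$ denote positive constants that may change from line to line.

## 2. OPTIMAL HALFLINES IN DUAL SPACE

Let $P\in\mathscr A_p$. By (A2), its density is bounded, its mean is finite, and its design density satisfies $f_X(\mathbf x)\le C|\mathbf x|^{-p-\delta}$. Cauchy's estimates give

$$|\partial_y^jf(\mathbf x,y)|\le C_j|\mathbf x|^{1-p-j}(|\mathbf x|+|y|)^{-2-\delta}\qquad\text{for }|\operatorname{Im}y|\le\delta|\mathbf x|/2.\tag{2.1}$$

By Vitali's theorem these derivatives are continuous on $\Omega\times\mathbb R$. For $u\neq0$ define

$$F_P(\theta,u)=\int|\mathbf x'u|\,f(\mathbf x,\mathbf x'\theta)\,d\mathbf x,\qquad G_P(\theta,u)=\int\operatorname{sgn}(\mathbf x'u)\,\mathbf x\,f(\mathbf x,\mathbf x'\theta)\,d\mathbf x .$$

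The line $\theta+tu$ meets the random dual hyperplane at time $(Y-\mathbf X'\theta)/\mathbf X'u$. This time has the bounded continuous density $t\mapsto F_P(\theta+tu,u)$. Differentiating under the integral sign gives

$$\nabla_\theta R_P=-G_P,\qquad \nabla_uF_P=G_P,$$

and by (2.1) the matrix $\nabla_\theta G_P$ is bounded uniformly in $(\theta,u)$. Clearly

$$G_P(\theta,\tilde u)'u\le F_P(\theta,u),\quad\text{with equality if }\tilde u=u.\tag{2.2}$$

Since $R_P$ is continuous and unchanged by positive scaling of $u$, the infimum (1.2) is attained. We call a minimizing $u$ *$P$-optimal* at $\theta$.

We say that $u\neq0$ *cuts* $\Omega$ if $\mathbf x'u=0$ for some $\mathbf x\in\Omega$. The cutting directions form an open set, and for each of them the section $\{\mathbf x\in\Omega;\ \mathbf x'u=0\}$ spans $u^\perp$. It follows that

$$P\{(\mathbf X'b)(\mathbf X'u)<0\}>0\quad\text{if $b$ cuts $\Omega$, $|b|=|u|=1$ and $u\ne b$.}\tag{2.3}$$

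For $u$ not parallel to $e$, let $\lambda_u$ be the surface measure on $\{\mathbf x;\ \mathbf x'u=0\}$ divided by $|(u_1,\dots,u_{p-1})|$. When $p=2$, surface measure means a unit point mass.

Suppose that $h$ is continuous on $\Omega$ and zero elsewhere. By convexity, a cutting hyperplane meets $\partial\Omega$ in a $\lambda_u$-null set. If $|h|\le C|\mathbf x|^{1-p}$, dominated convergence therefore shows that $\int h\,d\lambda_u$ is continuous in the cutting direction $u$, jointly with any parameter on which $h$ depends continuously. If $|h|\le C|\mathbf x|^{-p}$, integration along a coordinate transversal to the hyperplane gives

$$\nabla_u\int\operatorname{sgn}(\mathbf x'u)\,h(\mathbf x)\,d\mathbf x=2\int\mathbf x\,h(\mathbf x)\,d\lambda_u\tag{2.4}$$

at cutting directions. In particular $F_P$ is $C^2$ in $(\theta,u)$ wherever $u$ cuts $\Omega$, and

$$\nabla_uG_P(\theta,u)=2\int\mathbf x\mathbf x'f(\mathbf x,\mathbf x'\theta)\,d\lambda_u\tag{2.5}$$

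is positive definite on $u^\perp$. For fixed cutting $u$, the function $F_P$ and its derivatives of order at most two are real analytic in $\theta$. Indeed, by (2.1) their integral representations are holomorphic for $|\operatorname{Im}\theta|<\delta/2$.

**LEMMA 1.** *Let $P\in\mathscr A_p$. Suppose that $|\theta_n|\to\infty$ and $\theta_n/|\theta_n|\to b$, where $b$ cuts $\Omega_P$. Let $u_n$ be a $P$-optimal unit vector at $\theta_n$, and write $\theta_n=\beta_n+t_nu_n$ with $\beta_n\perp u_n$. Then $u_n\to b$ and the $\beta_n$ are bounded.*

*Proof.* We have $R_P(\theta_n,u_n)\le R_P(\theta_n,b)\to0$. If $u_n\to u$ along a subsequence, then $R_P(\theta_n,u_n)\to P\{(\mathbf X'b)(\mathbf X'u)<0\}$. Hence $u=b$ by (2.3).

Put $h(\mathbf x,z)=\int\operatorname{sgn}(y-z)f(\mathbf x,y)\,dy$, so that

$$2R_P(\theta,u)=1+\int\operatorname{sgn}(\mathbf x'u)\,h(\mathbf x,\mathbf x'\theta)\,d\mathbf x.$$

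For large $n$, optimality and (2.4) give $\int\mathbf x\,h(\mathbf x,\mathbf x'\beta_n)\,d\lambda_{u_n}=0$. Suppose that $|\beta_n|\to\infty$ and $\beta_n/|\beta_n|\to a$ along a subsequence. Taking the inner product with $\beta_n/|\beta_n|$ and passing to the limit, we find $\int|\mathbf x'a|f_X\,d\lambda_b=0$. This is impossible for a unit vector $a\in b^\perp$. ∎

From now on $P,Q\in\mathscr A_p$ have the same depth function, which we denote by $D$. We put

$$\Delta=F_P-F_Q .$$

**LEMMA 2.** *Every direction that cuts $\Omega_Q$ also cuts $\Omega_P$.*

*Proof.* Otherwise some $b$ cuts $\Omega_Q$ while $\mathbf x'b>0$ on $\Omega_P$. After adding a small multiple of $e$ and normalizing, we may assume that $|b|=1$ and $\mathbf x'b\ge c$ on $\Omega_P$. Since the mean is finite,

$$D(nb)\le R_P(nb,b)\le P\{Y\ge cn\}=o(1/n).$$

Now apply Lemma 1 to $Q$ and $\theta_n=nb$, noting that $t_n\le n$. Take a closed ball $B\subset\Omega_Q$ whose center satisfies $\mathbf x'b=0$. For a large constant $K$, the event defining $R_Q(nb,u_n)$ contains

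$$\{\mathbf X\in B,\ \ 0<\mathbf X'u_n<1/n,\ \ K\le Y\le K+1\}.$$

Hence $D(nb)\ge c/n$ for large $n$, a contradiction. ∎

**LEMMA 3.** *Let $u$ be $Q$-optimal at $\theta$, and let $\theta_t=\theta+tu$. For $t>0$, the direction $u$ is $Q$-optimal at $\theta_t$, and every $P$-optimal direction $\tilde u$ at $\theta_t$ satisfies*

$$G_P(\theta_t,\tilde u)=G_Q(\theta_t,u).\tag{2.6}$$

*Moreover, $\Delta(\theta_t,u)\ge0$ for all $t\ge0$.*

*Proof.* The $Q$-probability that the residuals of two fits $\theta$ and $\zeta$ have opposite signs is

$$d_Q(\theta,\zeta)=\int_0^1F_Q(\theta+s(\zeta-\theta),\zeta-\theta)\,ds .$$

Since $R_Q(\theta,\cdot)\le R_Q(\zeta,\cdot)+d_Q(\theta,\zeta)$, we have

$$D(\theta)-d_Q(\theta,\zeta)\le D(\zeta)\le R_Q(\zeta,u).\tag{2.7}$$

At $\zeta=\theta_t$ both outer terms equal $\int_t^\infty F_Q(\theta_s,u)\,ds$, so $u$ is $Q$-optimal there.

Both outer terms are $C^1$ near $\theta_t$. Hence $D$ is differentiable at $\theta_t$, with gradient $-G_Q(\theta_t,u)$. The function $R_P(\cdot,\tilde u)$ touches $D$ from above at $\theta_t$ and must have the same gradient, which proves (2.6).

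By (2.2), $F_P(\theta_t,u)\ge G_P(\theta_t,\tilde u)'u=F_Q(\theta_t,u)$. The case $t=0$ follows by continuity. ∎

## 3. EXISTENCE OF A COMMON OPTIMAL HALFLINE

We compare $P$ and $Q$ by means of the *potential*

$$\phi_P(\theta)=E_P\log|Y-\mathbf X'\theta| .$$

**LEMMA 4.** *Let $Z=(\mathbf X',Y)'$.*

(i) *The function $a\mapsto E_P\log|a'Z|$ is finite and continuous on $\mathbb R^{p+1}\setminus\{0\}$.*

(ii) *The potential $\phi_P$ is real analytic. Each of its partial derivatives of positive order is bounded and tends to zero at both ends of every line.*

*Proof.* (i) Let $|a|=1$, $\rho\ge1$ and $\varepsilon<1/2$. The set $\{|Z|\le\rho,\ |a'Z|\le\varepsilon\}$ is empty if the coefficients of the $p$ nonconstant coordinates have norm at most $1/(4\rho)$. Otherwise it lies in a slab of width $8\varepsilon\rho$. Therefore

$$P\{|a'Z|\le\varepsilon\}\le C\varepsilon\rho^p+C/\rho .$$

The choice $\rho=\varepsilon^{-1/(p+1)}$, together with the finite mean, shows that the variables $\log|a'Z|$ with $|a|=1$ are uniformly integrable. This gives (i).

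(ii) The functions $g_{\mathbf x}(z)=|\mathbf x|^{p+1+\delta}f(\mathbf x,|\mathbf x|z)$ are holomorphic and bounded by $C(1+|z|)^{-2-\delta}$ for $|\operatorname{Im}z|<\delta$. With $\Lambda_{\mathbf x}(z)=\int\log|s|\,g_{\mathbf x}(z+s)\,ds$ we have

$$\phi_P(\theta)=E_P\log|\mathbf X|+\int|\mathbf x|^{-p-\delta}\,\Lambda_{\mathbf x}(\mathbf x'\theta/|\mathbf x|)\,d\mathbf x .$$

The $\Lambda_{\mathbf x}$ are holomorphic on the strip and locally bounded uniformly in $\mathbf x$, so $\phi_P$ is real analytic. For $j\ge1$ and real $z$,

$$\Lambda_{\mathbf x}^{(j)}(z)=-\int_0^\infty\frac{g_{\mathbf x}^{(j-1)}(z+s)-g_{\mathbf x}^{(j-1)}(z-s)}{s}\,ds .$$

By (2.1) this is bounded uniformly in $(\mathbf x,z)$ and tends to zero as $|z|\to\infty$. Along a line, $|\mathbf x'\theta|\to\infty$ for almost every $\mathbf x$. Dominated convergence completes the proof. ∎

Put $w=\phi_P-\phi_Q$, and for $b\ne0$ let

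$$w_\infty(b)=E_P\log|\mathbf X'b|-E_Q\log|\mathbf X'b|.$$

The difference $E_P\log|a'Z|-E_Q\log|a'Z|$ is unchanged by scaling $a$. Hence Lemma 4(i) shows that $w$ is bounded, and that $w(\theta_n)\to w_\infty(b)$ whenever $|\theta_n|\to\infty$ and $\theta_n/|\theta_n|\to b$. Let

$$\omega=\sup w,\qquad V=\omega-w\ge0 .$$

For a $C^2$ function $q$ on $\mathbb R$ define

$$\mathcal Iq(t)=\int_0^\infty\frac{q(t+s)+q(t-s)-2q(t)}{s^2}\,ds .$$

If $q\ge0$ this is well defined in $(-\infty,\infty]$. If $\int|q(s)|(1+s^2)^{-1}ds<\infty$ it is finite, and the Poisson integral $\hat q$ of $q$ satisfies

$$\mathcal Iq(t)=\pi\lim_{\tau\downarrow0}\frac{\hat q(t+i\tau)-q(t)}{\tau}.\tag{3.1}$$

Suppose in particular that $q(t)=\int\log|t-s|\,g(s)\,ds$ is the logarithmic potential of a bounded continuous density $g$ with a finite logarithmic moment. Then $\hat q(z)=\int\log|z-s|\,g(s)\,ds$, and the quotient in (3.1) equals $\frac12\int\log(1+s^{-2})\,g(t+\tau s)\,ds$. Therefore $\mathcal Iq=\pi^2g$.

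Up to an additive constant, $t\mapsto\phi_P(\theta+tu)$ is the logarithmic potential of the density $F_P(\theta+tu,u)$. We obtain the basic identity

$$\mathcal I\,[\,s\mapsto V(\theta+su)\,](t)=-\pi^2\,\Delta(\theta+tu,u).\tag{3.2}$$

**LEMMA 5.** (i) *If $V\equiv0$, then $P=Q$.*

(ii) *If $w_\infty(b)=\omega$ for some $b\neq0$ that does not cut $\Omega_Q$, then $V\equiv0$.*

*Proof.* (i) By (3.2) with $u=e$, each residual $Y-\mathbf X'\theta$ has the same density under $P$ and $Q$. The characteristic functions of $P$ and $Q$ therefore agree on a dense set.

(ii) We first show that $\omega=0$. This is clear if $b$ is parallel to $e$, since $w_\infty(e)=0$. Otherwise $S=\mathbf X'b$ has a bounded density under both distributions. Replacing $b$ by $-b$ if necessary, we may assume that $Q\{S>0\}=1$. For $z\in\mathbb C$ put

$$\psi(z)=\omega-E_P\log|S+z|+E_Q\log|S+z| .$$

For real $z$ we have $\psi(z)=\omega-w_\infty(b+ze)$. This function is continuous and nonnegative, vanishes at 0, and tends to $\omega$ at infinity. In the upper and lower halfplanes $\psi$ is its Poisson integral, so $\psi\ge0$ everywhere. Moreover, $\psi$ is superharmonic outside $(-\infty,0]$, because its last term is harmonic there.

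Thus $\psi(z^2)$ is nonnegative and superharmonic for $\operatorname{Re}z>0$. Unless it vanishes identically, comparison with the Green function of this halfplane gives $\psi(\varepsilon)\ge c\sqrt\varepsilon$ for small $\varepsilon>0$. But the bounded densities give $E|\log|1+\varepsilon/S||=O(\varepsilon\log(1/\varepsilon))$ under both distributions, so $\psi(\varepsilon)=o(\sqrt\varepsilon)$. Hence $\psi$ vanishes on the positive axis, and $\omega=0$.

Now $V=-w$. Fix $\theta$ and put $r=Y-\mathbf X'\theta$. The Poisson integral along the line $\theta+te$ gives

$$\frac1\pi\int\frac{\tau^2}{t^2+\tau^2}\,V(\theta+te)\,dt=\frac\tau2\,(E_Q-E_P)\log\Big(1+\frac{r^2}{\tau^2}\Big).$$

Since $\tau\log(1+r^2/\tau^2)\le2|r|$, the right side tends to zero as $\tau\to\infty$ by dominated convergence. Monotone convergence on the left yields $\int V(\theta+te)\,dt=0$, so $V(\theta)=0$. ∎

**PROPOSITION 1.** *If $P\ne Q$, there are a fit $\theta_0$ and a unit vector $b$, cutting both $\Omega_P$ and $\Omega_Q$, such that*

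(i) *$V(\theta_0+tb)=0$ for all $t\in\mathbb R$;*

(ii) *$b$ is both $P$-optimal and $Q$-optimal at $\theta_0+tb$ for all $t\ge-1$.*

*Proof.* We first show that $V$ has a zero. Let $\theta_n$ minimize

$$V_n(\theta)=V(\theta)+\frac1{2n}\log(1+|\theta|^2).$$

Since $\inf V=0$, we have $0\le V(\theta_n)\le V_n(\theta_n)\to0$. If a subsequence of $\theta_n$ is bounded we are done. Otherwise we may assume that $|\theta_n|\to\infty$ and that $\theta_n/|\theta_n|$ converges to a direction at which $w_\infty=\omega$. By Lemma 5 this direction cuts $\Omega_Q$. Lemma 1 then gives $\theta_n=\beta_n+t_nu_n$, where $u_n$ is $Q$-optimal at $\theta_n$, the $\beta_n$ are bounded, and $t_n\to+\infty$.

Put $q_n(t)=V_n(\beta_n+tu_n)$ and $h_n=(1+|\beta_n|^2)^{1/2}$. The function $\frac12\log(h_n^2+t^2)$ is the logarithmic potential of the Cauchy density with scale $h_n$. Since $q_n$ is minimal at $t_n$, identity (3.2) and Lemma 3 give for large $n$

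$$\frac1{t_n^2}\int_0^1\big(q_n(s)-q_n(t_n)\big)\,ds\le\mathcal Iq_n(t_n)=-\pi^2\Delta(\theta_n,u_n)+\frac{\pi h_n}{n(h_n^2+t_n^2)}\le\frac{C}{nt_n^2}.$$

Hence $\int_0^1V(\beta_n+su_n)\,ds\to0$. These segments stay in a compact set, so $V$ has a zero $\theta^*$.

Let $b$ be a $Q$-optimal unit vector at $\theta^*$. By (3.2) and Lemma 3,

$$\int V(\theta^*+sb)\,s^{-2}\,ds=-\pi^2\Delta(\theta^*,b)\le0 .$$

So $V$ vanishes on the whole line, and by (3.2) so does $\Delta(\cdot,b)$. In particular $w_\infty(b)=\omega$, and Lemmas 5 and 2 show that $b$ cuts both design regions.

Let $\zeta=\theta^*+tb$ with $t>0$. By Lemma 3, $b$ is $Q$-optimal at $\zeta$, and any $P$-optimal unit vector $\tilde u$ at $\zeta$ satisfies

$$G_P(\zeta,\tilde u)'b=F_Q(\zeta,b)=F_P(\zeta,b).$$

This forces $\operatorname{sgn}(\mathbf x'\tilde u)=\operatorname{sgn}(\mathbf x'b)$ almost everywhere on $\Omega_P$, so $\tilde u=b$ by (2.3). We can now take $\theta_0=\theta^*+2b$. ∎

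## 4. PROOF OF THE CHARACTERIZATION

Throughout this section we assume that $P\ne Q$, and take $\theta_0$ and $b$ from Proposition 1. The letters $\xi,\eta,v$ denote vectors in $b^\perp$. We use the coordinates

$$[\xi,t]=\theta_0+\xi+tb,\qquad V(\xi,t)=V([\xi,t]),\qquad\Delta(\xi,v,t)=\Delta([\xi,t],b+v).$$

By (2.5), the matrix $\nabla_uG_P([0,t],b)$ does not depend on $t$. It defines a symmetric positive definite operator $A_P$ on $b^\perp$. We define $A_Q$ in the same way.

The analytic function $V$ is nonnegative and vanishes for $\xi=0$, but by Lemma 5(i) it does not vanish identically. Hence there is an integer $k\ge2$ such that, locally uniformly in $t$,

$$V(\xi,t)=W(\xi,t)+O(|\xi|^{k+1}),\qquad W\not\equiv0.\tag{4.1}$$

Here $W\ge0$ is a homogeneous polynomial of degree $k$ in $\xi$, with coefficients that are real analytic in $t$. We will show that $W$ is constant on the limits of rescaled optimal lines, and that the focusing of these lines then forces $W\equiv0$.

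**LEMMA 6.** *For small $|\xi|$ and $0\le t\le1$, every $P$-optimal or $Q$-optimal direction at $[\xi,t]$ is a positive multiple of some $b+v$ with $|v|\le C|\xi|$.*

*Proof.* We treat $Q$; the proof for $P$ is the same. By (2.7),

$$0\le R_Q(\zeta,b)-D(\zeta)\le R_Q(\zeta,b)+d_Q(\theta_0-b,\zeta)-D(\theta_0-b).$$

The right side is nonnegative, is $C^2$ near the segment $\{[0,t];\ 0\le t\le1\}$, and vanishes on it. Near the segment it is therefore at most $C$ times the squared distance to the segment.

Let $u$ be a $Q$-optimal unit vector at $\theta=[\xi,t]$, and let $\varepsilon>|\xi|$ be small. The function $R_Q(\cdot,u)-R_Q(\cdot,b)$ is at most 0 at $\theta$, and at least $-C\varepsilon^2$ on the ball of radius $\varepsilon$ around $\theta$. Its Hessian is bounded uniformly in $u$. Taylor's formula then bounds its gradient:

$$|G_Q(\theta,u)-G_Q(\theta,b)|\le C\varepsilon .$$

For unit vectors $u$ and bounded $\theta$, the left side is at least $c|u-b|$. Near $b$ this follows from (2.5). Away from $b$ it follows by compactness, because $(G_Q(\theta,b)-G_Q(\theta,u))'b>0$ by (2.3). Hence $|u-b|\le C\varepsilon$, and we let $\varepsilon\downarrow|\xi|$. ∎

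**LEMMA 7.** *There are a convex function $U:b^\perp\to\mathbb R$ and a map $v:b^\perp\to b^\perp$ such that for every $\xi$:*

(i) *$A_Qv(\xi)$ is a subgradient of $U$ at $\xi$;*

(ii) *there are $\varepsilon_n\downarrow0$ and $v_n\to v(\xi)$ for which $b+\varepsilon_nv_n$ is $Q$-optimal at $[\varepsilon_n\xi,0]$.*

*Proof.* Put

$$U_\varepsilon(\xi)=\varepsilon^{-2}\big\{R_Q([\varepsilon\xi,0],b)-D([\varepsilon\xi,0])\big\}.$$

For small $\varepsilon|\xi|$, choose a $Q$-optimal direction $u=b+\varepsilon v_\varepsilon(\xi)$ at $[\varepsilon\xi,0]$. By Lemma 6, $|v_\varepsilon(\xi)|\le C|\xi|$. We have $D\le R_Q(\cdot,u)$ with equality at $[\varepsilon\xi,0]$, and the gradient of $R_Q(\cdot,b)-R_Q(\cdot,u)$ is $G_Q(\cdot,u)-G_Q(\cdot,b)$. Hence

$$U_\varepsilon(\eta)-U_\varepsilon(\xi)\ge\big(A_Qv_\varepsilon(\xi)+o(1)\big)'(\eta-\xi)\tag{4.2}$$

as $\varepsilon\to0$, uniformly for bounded $\xi$ and $\eta$.

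Thus the $U_\varepsilon$ are uniformly Lipschitz on bounded sets, and $U_\varepsilon(0)=0$. Along some sequence they converge locally uniformly to a function $U$. Let $v(\xi)$ be any limit point of $v_\varepsilon(\xi)$ along this sequence. Then (ii) holds, and (4.2) gives $U(\eta)\ge U(\xi)+(A_Qv(\xi))'(\eta-\xi)$. This proves convexity and (i). ∎

Next we examine $\Delta$ on the line $\xi=0$. By Lemma 4(ii) we may differentiate (3.2) with respect to $\xi$ when $u=b$. This gives

$$\partial_\xi^\alpha\Delta(0,0,t)=0\qquad\text{for all $t$ and all multi-indices with }|\alpha|<k.\tag{4.3}$$

Since $V(0,t)=0$, identity (3.2) also gives $\Delta(0,v,t)\le0=\Delta(0,0,t)$. Hence

$$\nabla_v\Delta(0,0,t)=0\qquad\text{for all }t.\tag{4.4}$$

**LEMMA 8.** *If $k\ge3$, then $A_P=A_Q$.*

*Proof.* Put $h=f_P-f_Q$. By (4.3), for all $\xi$ and $t$,

$$\int|\mathbf x'b|\,(\mathbf x'\xi)^2\,\partial_y^2h(\mathbf x,\mathbf x'\theta_0+t\,\mathbf x'b)\,d\mathbf x=0 .$$

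For $t>0$, multiply by $t^2$ and slice by the hyperplanes $\mathbf x'b=\tau/t$. This gives

$$\int|\tau|\int(\mathbf x'\xi)^2\,\partial_y^2h(\mathbf x,\mathbf x'\theta_0+\tau)\,d\lambda_{b-\tau e/t}\,d\tau=0 .$$

By (2.1), the inner integrand is bounded by $C|\mathbf x|^{1-p}(1+|\tau|)^{-2-\delta}$. Since $b$ cuts both design regions, we may let $t\to\infty$, which replaces the inner measure by $\lambda_b$. Integration by parts gives $\int|\tau|\,\partial_y^2h(\mathbf x,z+\tau)\,d\tau=2h(\mathbf x,z)$. By (2.5) we obtain $\xi'(A_P-A_Q)\xi=0$. ∎

The following Liouville property is known (see Birindelli, Galise and Topp 2020). We include a short proof.

**LEMMA 9.** *A nonnegative $C^2$ function $q$ with $\mathcal Iq\le0$ on $\mathbb R$ is constant.*

*Proof.* Otherwise there are a point $s_0$ and a nondegenerate compact interval $J$ with $q(s_0)<\min_Jq$. Let $\chi$ be the logarithmic potential of a smooth probability density supported in $J$. Then $\chi$ tends to $+\infty$ at infinity, and $\mathcal I\chi=0$ outside $J$. For small $\alpha>0$, the function $q+\alpha\chi$ attains its global minimum at some $t\notin J$. There $0<\mathcal I(q+\alpha\chi)(t)=\mathcal Iq(t)$, a contradiction. ∎

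The depth function only gives information along optimal halflines. The next proposition uses analyticity to pass to entire lines.

**PROPOSITION 2.** *For all $\xi\in b^\perp$ and all $t\in\mathbb R$,*

$$W(\xi+tv(\xi),t)=W(\xi,0).\tag{4.5}$$

*Proof.* Fix $\xi$, and take $\varepsilon_n$ and $v_n$ from Lemma 7. Put

$$q(t)=W(\xi+tv(\xi),t),\qquad q_n(t)=\varepsilon_n^{-k}V(\varepsilon_n(\xi+tv_n),t),$$

and let $z_n(t)=(\varepsilon_n(\xi+tv_n),\varepsilon_nv_n,t)$. Then $q_n\ge0$, and by Taylor's formula $q_n\to q$ in $C^2$ on compact intervals. By (3.2),

$$\mathcal Iq_n(t)=-\pi^2\varepsilon_n^{-k}\Delta(z_n(t)).\tag{4.6}$$

In view of Lemma 9, it suffices to prove that $\mathcal Iq\le0$ on $\mathbb R$.

First fix $0<t\le1$. The fit $\zeta=[\varepsilon_n(\xi+tv_n),t]$ lies on the $Q$-optimal halfline from $[\varepsilon_n\xi,0]$ in direction $u=b+\varepsilon_nv_n$. By Lemma 6 there is a $P$-optimal direction $\tilde u\in b+b^\perp$ at $\zeta$ with $\tilde u-b=O(\varepsilon_n)$. By (2.6) and (2.2),

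$$\Delta(z_n(t))=F_P(\zeta,u)-F_P(\zeta,\tilde u)-G_P(\zeta,\tilde u)'(u-\tilde u).$$

Likewise $\gamma_n(t):=\nabla_v\Delta(z_n(t))$ is the projection of $G_P(\zeta,u)-G_P(\zeta,\tilde u)$ on $b^\perp$. Taylor's formula gives

$$\gamma_n(t)=(A_P+o(1))(u-\tilde u),\qquad\Delta(z_n(t))=\tfrac12(u-\tilde u)'(A_P+o(1))(u-\tilde u).$$

Eliminating $\tilde u$, we arrive at

$$\Delta(z_n(t))=\tfrac12\gamma_n(t)'\big(A_P^{-1}+o(1)\big)\gamma_n(t)\qquad\text{for }0<t\le1.\tag{4.7}$$

We now distinguish two cases.

(i) *Suppose that $k=2$.* Since $\Delta$ is $C^2$ near each $(0,0,t)$, relations (4.3) and (4.4) show that the limits

$$\Delta_2(t)=\lim\varepsilon_n^{-2}\Delta(z_n(t)),\qquad\gamma(t)=\lim\varepsilon_n^{-1}\nabla_v\Delta(z_n(t))$$

exist for every real $t$. They are polynomials in $\xi+tv(\xi)$ and $v(\xi)$, whose coefficients are second derivatives of $\Delta$ at $(0,0,t)$. Hence they are real analytic in $t$.

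By (4.7) we have $\Delta_2(t)=\frac12\gamma(t)'A_P^{-1}\gamma(t)$ on $(0,1]$, and therefore on all of $\mathbb R$. In particular $\Delta_2\ge0$ everywhere. Fatou's lemma and (4.6) now give

$$\mathcal Iq(t)\le\lim\mathcal Iq_n(t)=-\pi^2\Delta_2(t)\le0 .$$

(ii) *Suppose that $k\ge3$.* Using (3.2), write $-\pi^2\Delta=N+T$ with

$$N(\xi,v,t)=\int_0^1\frac{V(\xi+sv,t+s)+V(\xi-sv,t-s)-2V(\xi,t)}{s^2}\,ds-2V(\xi,t),$$

$$T(\xi,v,t)=\int_{|s|>1}\frac{V(\xi+sv,t+s)}{s^2}\,ds\ \ge0 .$$

The function $N$ is smooth and vanishes to order $k$ at $\xi=v=0$. Consequently $T$ is $C^2$ near $(0,0,t)$. At that point $\nabla_vT=0$ by (4.4), and $\nabla_v^2T=-\pi^2(A_P-A_Q)=0$ by Lemma 8.

We now use the argument of Glaeser (1963). Given $\alpha>0$, choose a ball around $(0,0,t)$ on which $\|\nabla_v^2T\|\le\alpha$. Sufficiently near the center, a step $-\nabla_vT/\alpha$ in the variable $v$ stays in this ball. Since $T\ge0$ at the end of the step, $0\le T-|\nabla_vT|^2/(2\alpha)$. Hence $|\nabla_vT|^2\le o(1)\,T$ as we approach $(0,0,t)$.

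Fix $0<t\le1$. At $z_n(t)$ we have $\Delta\ge0$ by Lemma 3, so $T\le-N=O(\varepsilon_n^k)$. Also $\nabla_vN=O(\varepsilon_n^{k-1})$. As $2k-2>k$, it follows that $|\gamma_n(t)|^2=o(\varepsilon_n^k)$. By (4.6) and (4.7),

$$\mathcal Iq_n(t)\to0\qquad\text{for }0<t\le1 .$$

In particular the integrals $\int q_n(s)(1+s^2)^{-1}ds$ are bounded. By Fatou's lemma, a subsequence of them converges to $\int q(s)(1+s^2)^{-1}ds+\kappa$ for some $\kappa\ge0$. Now $q_n\to q$ locally in $C^2$, and $(1+s^2)/(s-t)^2\to1$ as $|s|\to\infty$. Hence $\mathcal Iq_n(t)\to\mathcal Iq(t)+\kappa$ along this subsequence, so $\mathcal Iq=-\kappa$ on $(0,1]$.

Because $q$ is real analytic, the reflection principle extends its Poisson integral harmonically across the real axis. By (3.1), $\mathcal Iq$ is real analytic. Therefore $\mathcal Iq=-\kappa\le0$ on all of $\mathbb R$. ∎

It remains to exploit the fact that the slopes $v(\xi)$ come from a gradient. This makes the focal times of the lines in (4.5) real.

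*Proof of Theorem 1.* Suppose that $P\ne Q$, and let $W$, $U$ and $v$ be as above. We use Alexandrov's theorem in the following form (Villani 2009, Theorem 14.25). For a finite convex function and almost every $\xi$, there is a symmetric operator $B$ such that every selection $g$ of subgradients satisfies $g(\xi+\eta)=g(\xi)+B\eta+o(|\eta|)$.

Fix such a point $\xi$ for $U$. By Lemma 7, $v$ is differentiable at $\xi$ with derivative $L=A_Q^{-1}B$. This operator is similar to the symmetric operator $A_Q^{-1/2}BA_Q^{-1/2}$. It therefore has a basis of eigenvectors with real eigenvalues.

Put $a(t)=(\nabla_\xi W)(\xi+tv(\xi),t)$. If $L\eta=\mu\eta$, then differentiating (4.5) in direction $\eta$ gives

$$(1+t\mu)\,a(t)'\eta=a(0)'\eta\qquad\text{for all }t\in\mathbb R .$$

When $\mu=0$, this says that $a(t)'\eta$ is constant. When $\mu\ne0$, the choice $t=-1/\mu$ gives $a(0)'\eta=0$, and then $a(t)'\eta=0$ for all $t$. Thus $a(t)$ is a constant vector $a$.

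By Euler's identity for homogeneous polynomials and (4.5),

$$a'(\xi+tv(\xi))=kW(\xi+tv(\xi),t)=kW(\xi,0),$$

so $a'v(\xi)=0$. Differentiating (4.5) with respect to $t$ at $t=0$, we obtain

$$\partial_tW(\xi,0)=-a'v(\xi)=0 .$$

This holds for almost every $\xi$, and by continuity for all $\xi$.

Proposition 1 remains valid when $\theta_0$ is replaced by $\theta_0+t_0b$ with $t_0\ge0$. This replacement leaves $k$ unchanged and shifts $W$ in $t$. Therefore $\partial_tW(\xi,t_0)=0$ for all $\xi$ and all $t_0\ge0$.

On the other hand, the coefficients of $W(\cdot,t)$ are multiples of $k$th derivatives of $\phi_P-\phi_Q$ at $\theta_0+tb$. By Lemma 4(ii) they tend to zero as $t\to\infty$. Hence $W=0$ for $t\ge0$, and by analyticity $W\equiv0$. This contradicts (4.1), so $P=Q$. ∎
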